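\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\aux}{\mathrm{aux}}
\newcommand{\ft}{\mathsf{t}}
\newcommand{\R}{\mathbb{R}}

\title{A Two-Level Preconditioner with One Coarse Space for All Time Steps in Scalar High-Contrast Diffusion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-level additive Schwarz preconditioners for the matrices $M+\Delta t\,A$ of scalar high-contrast diffusion problems, with linear elements on quasi-uniform meshes and overlap comparable to the coarse mesh size $H$. Wang, Li and Leung proved that one globally supported function per high-permeability component gives a bounded condition number if $\Delta t$ is comparable to $H^2$. We remove the lower restriction on $\Delta t$ and determine what this costs. For $N$ mesh-resolved components that satisfy their hypotheses, and any $\Lambda\ge2$, we construct a single coarse space with local basis functions whose condition number is $O(\Lambda)$ for all $0<\Delta t\le CH^2$. Its dimension is $O(N(1+\log(1/\theta)/\log\Lambda))$, where $\theta$ measures the smallest volume fraction of a component. For an arbitrary coefficient the same holds for all $\Delta t>0$, with $N$ the dimension of the usual spectral auxiliary space and $H/h$ in place of $1/\theta$. The constants do not depend on the contrast. Both dimension bounds are sharp in the worst case: for a medium with channels of width $\epsilon$ and large contrast, the best condition number that $k$ fixed functions per channel can guarantee for all $\Delta t\le H^2$ is of exact order $(H/\epsilon)^{1/(2k)}$.
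\end{abstract}

\section{Introduction}
Fractured rocks and composite materials often conduct through thin structures whose permeability is many orders of magnitude above that of the background. A transient simulation in such a medium solves a large, badly conditioned linear system in every time step. The step size is usually not constant. It is small during an initial layer or after a change of the sources, and large near equilibrium. The expensive part of a solver should therefore be built once and remain effective over this whole range.

Multiscale methods provide tools for such an offline construction. The multiscale finite element method \cite{HW} and its generalized version \cite{EGH} obtain basis functions from local boundary value and eigenvalue problems. The constraint energy minimizing method \cite{CEL} and the nonlocal multicontinuum (NLMC) method \cite{NLMC} start from an auxiliary space, and minimize the energy while prescribing or penalizing the auxiliary moments.

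The same spaces serve as coarse spaces of Schwarz preconditioners. Spectral constructions \cite{GE,EGLW,GenEO} are robust for any one given operator. Energy minimizing coarse spaces are analyzed in \cite{SVZ,WCK,XCF}; the bounds in \cite{WCK,XCF} require an oversampling depth that depends on the coefficient. For parabolic problems of moderate contrast, no coarse space is needed if $\Delta t\lesssim H^2$ \cite{Cai}. Multilevel methods for reaction-diffusion problems with jumps resolved by the coarsest mesh are studied in \cite{KXZ}.

In this paper we consider
\begin{equation}\label{eq:pde}
\partial_tu-\nabla\cdot(\kappa\nabla u)=f,
\end{equation}
whose implicit Euler discretization has the matrix $\widetilde A_\tau=M+\tau A$, $\tau=\Delta t$. The closest work is that of Wang, Li and Leung \cite{WLL}. Their coarse space $V_{H,1}$ does not depend on $\tau$ and has one global NLMC function for each of the $N$ high-permeability components of the coarse elements. Their main result \cite[Theorem 5]{WLL} is a contrast-independent condition number bound for
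\begin{equation}\label{eq:window}
c_tH^2\le\tau\le C_tH^2 .
\end{equation}
Its version for computed basis functions assumes an accuracy for which they indicate $O(\log\eta)$ iterations, where $\eta$ is the contrast. Their result for general steps \cite[Theorem 7]{WLL} assumes the existence of a stable interpolation operator. A direct way to cover all steps $\tau\le T$ is to merge single-step spaces for dyadic values of $\tau$, in the spirit of logarithmic sampling for reduced bases \cite{MPT}. The resulting dimension bound has a factor $\log(T\kappa_{\max}/H^2)$, which grows with the contrast.

We prove the following for scalar $\kappa$, linear elements on a quasi-uniform mesh that resolves the components, and exact local and coarse solves. Except in (iii), the overlap is of order $H$.
\begin{itemize}
\item[(i)] Under the hypotheses of \cite{WLL} on the components, a single coarse space with local basis functions has condition number $O(\Lambda)$ for \emph{all} $0<\tau\le C_tH^2$. Here $\Lambda\ge2$ is prescribed, the dimension is $O(N(1+\log(1/\theta)/\log\Lambda))$, and $\theta$ is a volume fraction that does not depend on $h$ or $\eta$. With a spectral auxiliary space of dimension $N$, and $H/h$ in place of $1/\theta$, this holds for every coefficient and all $\tau>0$. This is our main result, Theorem~\ref{thm:main}.
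\item[(ii)] Under the same hypotheses, $N$ local functions suffice for the steps comparable to any one $\sigma\le C_tH^2$ (Theorem~\ref{thm:single}). For the range \eqref{eq:window} this gives the bound of \cite{WLL} with no global solve and no accuracy assumption.
\item[(iii)] For every coefficient and every overlap width, \emph{any} coarse space for one step $T$ can be replaced by one that is as good, up to a constant, for all $\tau\le T$. The dimension grows by a factor $O(\log\dim V_{h,0})$, where $V_{h,0}$ is the fine space. The new space need not have a local basis (Theorem~\ref{thm:any}).
\item[(iv)] On a medium with thin channels and large contrast, which satisfies all hypotheses of \cite{WLL} on the coefficient, no coarse space improves the order of the dimension in (i) (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). In particular, the lower restriction in \eqref{eq:window} cannot be dropped for $V_{H,1}$ itself.
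\end{itemize}
We know of no earlier contrast-independent dimension bound of the type (i) or (iii), and of no lower bound of the type (iv).

The main observation is that a crude space can be improved at logarithmic cost. A maximum principle gives a small space that works for all steps, with a constant $P$ that is large but independent of the contrast. We then add relaxed NLMC functions greedily, in one sweep with decreasing $\tau$ and one with increasing $\tau$. A determinant argument bounds the number of additions in terms of $\log P$, however many steps are visited. Determinants also appear in the analysis of greedy reduced bases \cite{DPW}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:space} constructs the coarse spaces, and Section~\ref{sec:prec} bounds the condition numbers. Section~\ref{sec:example} analyzes the channelized example.

\section{Preliminary}\label{sec:prelim}
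Let $\Omega\subset\R^d$, $d=2,3$, be a bounded polyhedral domain. We impose zero Dirichlet data in \eqref{eq:pde}, assume $0<\kappa_{\min}\le\kappa\le\kappa_{\max}$, and put $\eta=\kappa_{\max}/\kappa_{\min}$.

\subsection{The fully discretized scheme}
Let $\mathcal T^h$ be a conforming, shape regular and quasi-uniform simplicial mesh. Let $V_h$ be its space of continuous piecewise linear functions, $V_{h,0}$ the subspace with zero boundary values, and $I_h$ the nodal interpolant. The stiffness matrix depends only on element averages of $\kappa$, so we take $\kappa$ equal to a constant $\kappa_\ft$ on each $\ft\in\mathcal T^h$. We use the quadratic forms
\[
m(v)=\int v^2,\quad a(v)=\int\kappa|\nabla v|^2,\quad s(v)=H^{-2}\int\kappa v^2,\quad
e_\tau=m+\tau a,\quad a_T=a+T^{-1}m .
\]
A superscript indicates the domain of integration where necessary. The form $e_\tau$ has the matrix $\widetilde A_\tau$, and
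\begin{equation}\label{eq:aT}
\tau a_T\le e_\tau\qquad\text{for }0<\tau\le T .
\end{equation}
With $x,y$ running over vertices, we also define
\begin{gather*}
\bar m(v)=h^d\sum_xv(x)^2,\qquad
\bar a(v)=h^{d-2}\sum_\ft\kappa_\ft\sum_{x,y\in\ft}(v(x)-v(y))^2,\\
\bar s(v)=H^{-2}h^d\sum_\ft\kappa_\ft\sum_{x\in\ft}\big(v|_\ft(x)\big)^2 .
\end{gather*}
By scaling, $\bar m\simeq m$, $\bar a\simeq a$ and $\bar s\simeq s$ on any union of fine elements. The last equivalence also holds for discontinuous piecewise linear functions. The constants in $\lesssim$ and $\simeq$ depend only on $d$, the regularity and quasi-uniformity of $\mathcal T^h$, and the constants in Assumptions~\ref{ass:dd} and~\ref{ass:aux} below. They never depend otherwise on $h$, $H$, $\tau$, $T$ or $\kappa$.

\subsection{Two-level overlapping preconditioner}
Let $\mathcal T^H=\{K_i\}$ be a coarse partition with $H\ge2h$, and let $\omega_i\supset K_i$ be overlapping subdomains. Let the patch $\omega_i^+$ consist of the coarse elements that meet $\omega_i$. All these sets are interiors of unions of closed fine elements. For $i\ge1$, let $V_i$ consist of the functions in $V_{h,0}$ that vanish outside $\omega_i$.

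\begin{assumption}\label{ass:dd}
The patches have diameter at most $CH$ and can be given $q$ colors so that patches of one color are disjoint. There are $\chi_i\in V_h$, vanishing on $\Omega\setminus\omega_i$, with $\sum_i\chi_i=1$, $|\chi_i|\le1$ and $|\nabla\chi_i|\le CH^{-1}$.
\end{assumption}

For a coarse space $V_0\subset V_{h,0}$, let $R_i^T$ be the embedding of $V_i$ and put
\[
\cond_\tau(V_0)=\cond\Big(\sum_{i\ge0}R_i^T(R_i\widetilde A_\tau R_i^T)^{-1}R_i\widetilde A_\tau\Big).
\]
The operator in parentheses is the sum of the $e_\tau$-orthogonal projections onto the $V_i$. For any subspaces that span $V_{h,0}$, the sum $\Pi$ of these projections satisfies \cite[Lemma 2.5]{TW}
\begin{equation}\label{eq:lions}
e_\tau(\Pi^{-1}u,u)=\min\Big\{\sum_ie_\tau(u_i):\ u=\sum_iu_i,\ u_i\in V_i\Big\}.
\end{equation}
Let $\mathcal C_\tau(V_0)$ be the least constant such that every $u$ has a decomposition with $\sum_{i\ge0}e_\tau(u_i)\le\mathcal C_\tau(V_0)e_\tau(u)$. The coloring gives $1\le\lambda_{\max}(\Pi)\le q+1$, so
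\begin{equation}\label{eq:schwarz}
\mathcal C_\tau(V_0)\le\cond_\tau(V_0)\le(q+1)\,\mathcal C_\tau(V_0).
\end{equation}
On each fine element, $I_h$ is stable on quadratic polynomials in the $L^2$ norm and the $H^1$ seminorm. The product rule therefore gives
\begin{equation}\label{eq:cutoff}
e_\tau(I_h(\chi_iz))\lesssim e_\tau^{\omega_i}(z)+\tau s^{\omega_i}(z),\qquad z\in V_{h,0}.
\end{equation}

Very large steps need no separate treatment. Put $T_\Omega=\operatorname{diam}(\Omega)^2/\kappa_{\min}$. Friedrichs' inequality gives $a\le e_\tau/\tau\le e_{T_\Omega}/T_\Omega\le2a$ on $V_{h,0}$ for $\tau\ge T_\Omega$. Hence
\begin{equation}\label{eq:large}
\mathcal C_\tau(V_0)\le2\,\mathcal C_{T_\Omega}(V_0)\qquad\text{for }\tau\ge T_\Omega .
\end{equation}

\section{The construction of coarse spaces}\label{sec:space}
\subsection{Local relaxed NLMC space}
Fix a largest step $T\in(0,\infty)$. Let $V_\aux=\bigoplus_KV_\aux^K$, with $V_\aux^K\subset L^2(K)$, have dimension $N$, and let $\pi$ be the $s$-orthogonal projection onto it.

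\begin{assumption}\label{ass:aux}
For all $K\in\mathcal T^H$ and $u\in V_{h,0}$, we have $s^K(u-\pi u)\le C_\pi\,a_T^K(u)$.
\end{assumption}

We have three choices in mind.
\begin{itemize}
\item \textbf{Case 1: dominant components.} As in \cite{WLL}, each $K$ contains disjoint components $D$ on which $\max\kappa/\min\kappa\le\eta_0$, and $\int_Dv^2\le C_PH^2\int_D|\nabla v|^2$ whenever $\int_Dv=0$. On the remainder $K_l$ we have $\kappa\le\kappa_0$. We take the components to be unions of fine elements, and $V_\aux$ is spanned by their characteristic functions. Then $s^D(u-\pi u)\le C_P\eta_0a^D(u)$ and $s^{K_l}(u)\le\kappa_0H^{-2}m^K(u)$. So Assumption~\ref{ass:aux} holds with $T=C_tH^2$ and $C_\pi=\max\{C_P\eta_0,C_t\kappa_0\}$. No Poincar\'e inequality on the background is needed.
\item \textbf{Case 2: all continua.} The sets $K_l$ are counted among the components, and $s^K(u-\pi u)\le C_\pi a^K(u)$, which is hypothesis (3.1) of \cite{WLL}. Then Assumption~\ref{ass:aux} holds for every $T$.
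\item \textbf{Case 3: arbitrary coefficient.} As in \cite{CEL}, $V_\aux^K$ is spanned by the eigenfunctions of $a^K$ relative to $s^K$ on $V_{h,0}|_K$ with eigenvalues below $1/C_\pi$. Again Assumption~\ref{ass:aux} holds for every $T$.
\end{itemize}
In Cases 1 and 2 we define the effective volume fraction
\begin{equation}\label{eq:theta}
\theta=\min\Big\{1,\ \min_D\frac{(\int_D\kappa)^2}{H^d\int_D\kappa^2}\Big\}.
\end{equation}
The quotient equals $|D|/H^d$ if $\kappa$ is constant on $D$. In Case 1 it is at least $|D|/(\eta_0H^d)$.

Let $X_i=V_{h,0}|_{\omega_i^+}$, with no boundary condition on $\partial\omega_i^+\cap\Omega$. For $\psi\in V_\aux$ and a step $\sigma$, define the local relaxed NLMC function
\begin{equation}\label{eq:G}
G_{i,\sigma}\psi=\operatorname*{arg\,min}_{v\in X_i}\ \big\{e_\sigma^{\omega_i^+}(v)+\sigma s^{\omega_i^+}(\pi v-\psi)\big\}.
\end{equation}
It depends linearly on $\psi$. The coarse space for the single step $\sigma$ is
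\begin{equation}\label{eq:Vsigma}
V_0^\sigma=\Big\{\sum_iI_h(\chi_i\,G_{i,\sigma}\psi):\ \psi\in V_\aux\Big\}.
\end{equation}
Its dimension is at most $N$, and the function that belongs to $\psi\in V_\aux^K$ is supported in the subdomains that meet $K$. The penalty in \eqref{eq:G} is that of \cite{CEL}. Gluing local minimizers with a partition of unity follows \cite{SVZ}.

\subsection{Iterative construction for all time steps}\label{sec:iter}
This subsection is purely algebraic. Let $X$ be a finite-dimensional space with a positive definite form $m$ and positive semidefinite forms $a$ and $p$. Let $p$ have rank at most $n$, and put $e_\tau=m+\tau a$. We call a subspace $W\subset X$ \emph{$\Gamma$-admissible} if for all $\tau\in(0,T]$ and $u\in X$ there is $w\in W$ with
\begin{equation}\label{eq:adm}
e_\tau(w)+\tau p(u-w)\le\Gamma e_\tau(u).
\end{equation}
In the \emph{patch setting}, $X=X_i$, all integrals are over $\omega_i^+$, $p(u)=s(\pi u)$, and $n=n_i:=\sum_{K\subset\omega_i^+}\dim V_\aux^K$.

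\begin{lem}\label{lem:sweep}
Let $W_1$ be $P$-admissible, with $P\ge1$ and $\dim W_1\le n$. For every $\Lambda>1$ there is a $20\Lambda$-admissible space $W\supset W_1$ with
\[
\dim W\le n+8n\,\frac{\log(4P)}{\log\Lambda}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: a family of matrices.} Write $p(u)=|Lu|^2$ with $L:X\to\R^n$. For $W_1\subset W\subset X$ define the quadratic form
\[
E_\tau^W(c)=\min_{v\in W}\{e_\tau(v)+\tau|Lv-c|^2\},\qquad c\in\R^n .
\]
Let $v_\tau(c)$ be the minimizer for $W=X$. Put $Y=W_1\times\R^n$ and $\nu=\dim Y\le2n$. For $y=(w,r)\in Y$ set
\[
c(y)=Lw+r,\qquad \mathcal D_\tau(y)=m(w)+\tau\big(a(w)+|r|^2\big),\qquad
F_\tau^W(y)=E_\tau^W(c(y))+P^{-1}\mathcal D_\tau(y).
\]
The choice $v=w$ shows that
\begin{equation}\label{eq:sandwich}
P^{-1}\mathcal D_\tau\le F_\tau^X\le F_\tau^W\le2\mathcal D_\tau .
\end{equation}
The form $F_\tau^W$ does not increase when $W$ grows. It is nondecreasing in $\tau$, while $F_\tau^W/\tau$ is nonincreasing in $\tau$. Moreover,
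\begin{equation}\label{eq:exact}
F_\tau^W(y)=F_\tau^X(y)\qquad\text{if }v_\tau(c(y))\in W .
\end{equation}

Since $\mathcal D_1$ is positive definite, there are coordinates on $Y$ in which
\[
\mathcal D_\tau(y)=\sum_{j=1}^\nu(\mu_j+\tau\alpha_j)y_j^2,\qquad \mu_j,\alpha_j\ge0,\quad\mu_j+\alpha_j>0 .
\]
Order them so that $\mu_j/\alpha_j\in[0,\infty]$ is nonincreasing in $j$. Then $\mu_j\ge\tau\alpha_j$ holds exactly for $j\le k$, for some $k=k(\tau)$. Split $y=(y',y'')$ after the first $k$ coordinates. Define the leading block and the Schur complement by
\[
B_\tau^W(y')=F_\tau^W(y',0),\qquad S_\tau^W(y'')=\min_{y'}F_\tau^W(y',y'').
\]
The pivots of Gaussian elimination for $F_\tau^W$ are
\[
\delta_j=\delta_j(W,\tau)=\min\{F_\tau^W(y):\ y_j=1,\ y_{j+1}=\dots=y_\nu=0\}.
\]
They inherit the monotonicity properties of $F_\tau^W$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:pivots}
\frac{\mu_j+\tau\alpha_j}{P}\le\delta_j\le2(\mu_j+\tau\alpha_j),\qquad
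\det B_\tau^W=\prod_{j\le k}\delta_j,\qquad\det S_\tau^W=\prod_{j>k}\delta_j .
\end{equation}

\emph{Step 2: two sweeps.} Let $\gamma=\sqrt\Lambda$. Let $\mathcal G=\{T,T/2,T/4,\dots,\tau_*\}$, where $\tau_*$ is the first of these numbers with $\tau_*p\le m$. Start from $W=W_1$.
\begin{itemize}
\item[(a)] Visit $\tau\in\mathcal G$ in decreasing order. While some $y'$ satisfies $B_\tau^W(y')>\gamma B_\tau^X(y')$, add $v_\tau(c(y',0))$ to $W$.
\item[(b)] Then visit $\tau\in\mathcal G$ in increasing order. While some $y''$ satisfies $S_\tau^W(y'')>\gamma S_\tau^X(y'')$, choose $y'$ with $F_\tau^X(y',y'')=S_\tau^X(y'')$ and add $v_\tau(c(y',y''))$ to $W$.
\end{itemize}
An addition in (a) does not increase the form $B_\tau^W$, and by \eqref{eq:exact} it divides its value at $y'$ by more than $\gamma$. So the eigenvalues of the new form relative to the old one are at most $1$, and one of them is below $1/\gamma$. Hence $\det B_\tau^W$ is divided by more than $\gamma$. In the same way, an addition in (b) divides $\det S_\tau^W$ by more than $\gamma$.

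\emph{Step 3: the number of additions.} Consider
\[
\Phi(W,\tau)=\prod_{j:\,\mu_j>0}\min\Big\{1,\frac{\delta_j}{4\mu_j}\Big\},\qquad
\Psi(W,\tau)=\prod_{j:\,\alpha_j>0}\min\Big\{1,\frac{\delta_j}{4\tau\alpha_j}\Big\}.
\]
By \eqref{eq:pivots}, both lie in $[(4P)^{-\nu},1]$. No factor of $\Phi$ increases during (a), either when $\tau$ decreases or when $W$ grows. For $j\le k(\tau)$ we have $\mu_j>0$ and $\delta_j\le4\mu_j$, so the $j$th factor equals $\delta_j/(4\mu_j)$. Each addition in (a) therefore divides $\Phi$ by more than $\gamma$.

Likewise, no factor of $\Psi$ increases during (b). For $j>k(\tau)$ we have $\alpha_j>0$ and $\delta_j\le4\tau\alpha_j$, so each addition in (b) divides $\Psi$ by more than $\gamma$. Thus each sweep makes at most $\nu\log(4P)/\log\gamma\le4n\log(4P)/\log\Lambda$ additions. This is the dimension bound.

\emph{Step 4: admissibility.} Enlarging $W$ preserves the inequalities already reached. So the final space satisfies $B_\tau^W\le\gamma B_\tau^X$ and $S_\tau^W\le\gamma S_\tau^X$ for all $\tau\in\mathcal G$. Fix such a $\tau$ and $y\in Y$. Let $\hat y$ minimize $F_\tau^W$ subject to $\hat y''=y''$. Then
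\[
F_\tau^W(\hat y)=S_\tau^W(y'')\le\gamma F_\tau^X(y),\qquad
F_\tau^X(y-\hat y)\le2F_\tau^X(y)+2F_\tau^W(\hat y)\le4\gamma F_\tau^X(y).
\]
The second block of $y-\hat y$ vanishes, so this vector is $F_\tau^W$-orthogonal to $\hat y$, and the bound for $B^W_\tau$ applies to it. Hence
\[
F_\tau^W(y)=F_\tau^W(\hat y)+F_\tau^W(y-\hat y)\le(\gamma+4\gamma^2)F_\tau^X(y)\le5\Lambda F_\tau^X(y).
\]
Given $u\in X$, take $w\in W_1$ satisfying \eqref{eq:adm} with $\Gamma=P$, and put $y=(w,L(u-w))$. Then $c(y)=Lu$ and $\mathcal D_\tau(y)\le Pe_\tau(u)$. Also $E_\tau^X(Lu)\le e_\tau(u)$, so $F_\tau^X(y)\le2e_\tau(u)$. We obtain
\[
E_\tau^W(Lu)\le10\Lambda\,e_\tau(u),\qquad\tau\in\mathcal G .
\]
If $\sigma/2\le\tau\le\sigma$ with $\sigma\in\mathcal G$, then $E_\tau^W(Lu)\le E_\sigma^W(Lu)\le20\Lambda e_\tau(u)$. If $\tau\le\tau_*$, then $w=0$ satisfies \eqref{eq:adm} with $\Gamma=1$.
\end{proof}

In the patch setting, every added vector has the form \eqref{eq:G}, and each test in (a) and (b) is a generalized eigenvalue problem of size at most $2n_i$.

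\subsection{The initial space}
It remains to find $W_1$ with $P$ independent of the contrast. We give one construction for characteristic functions and one for general auxiliary spaces.

\begin{lem}\label{lem:init1}
In Cases 1 and 2, the patch setting has a $P$-admissible space of dimension at most $n_i$ with $P\lesssim1/\theta$.
\end{lem}

\begin{proof}
For $\psi\in V_\aux|_{\omega_i^+}$, let $w(\psi)$ be the unique minimizer of $\bar a(v)+\bar s(v-\psi)$ over $X_i$. It is linear in $\psi$, and we let $W_1$ be its range. Clipping the nodal values of $v$ to $[-\|\psi\|_\infty,\|\psi\|_\infty]$ increases no term of the functional. By uniqueness, $\|w(\psi)\|_\infty\le\|\psi\|_\infty$.

Given $u\in X_i$, take $w=w(\pi u)$. On a component $D$ we have $\pi u=\int_D\kappa u/\int_D\kappa$. By Cauchy--Schwarz and \eqref{eq:theta}, $\|\pi u\|_\infty^2\le m(u)/(\theta H^d)$. Since $|\omega_i^+|\lesssim H^d$, we get $m(w)\lesssim\theta^{-1}m(u)$. Comparing $w$ with $v=u$ and using Assumption~\ref{ass:aux},
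\[
a(w)+p(u-w)\le a(w)+s(w-\pi u)\lesssim a(u)+s(u-\pi u)\lesssim a_T(u).
\]
Multiplying by $\tau$ and using \eqref{eq:aT} gives \eqref{eq:adm}.
\end{proof}

The next proof selects nodes by the maximal volume principle of \cite{GTZ}.

\begin{lem}\label{lem:init2}
Let $X$ be the restriction of $V_{h,0}$ to a union of fine elements, with $m$ and $a$ integrated over that set, and let $n_h=\dim X$. Let $p\ge0$ have rank at most $n$. Suppose that there are $Q\ge1$ and a diagonal form $\beta(u)=\sum_x\beta_xu(x)^2$, $\beta_x>0$, with
\begin{equation}\label{eq:beta}
\beta\le Q\,a_T\ \text{ on }\ker p,\qquad p\le Q\,(a_T+\beta)\ \text{ on }X .
\end{equation}
Then there is a $P$-admissible space of dimension at most $n$ with $P\lesssim Q^2n_h^2$.
\end{lem}

\begin{proof}
If $n\ge n_h$ take $X$, and if $n=0$ take $\{0\}$. Otherwise use the coordinates $\beta_x^{1/2}u(x)$, in which $\beta$ is the squared Euclidean norm. Let the columns of $U\in\R^{n_h\times n}$ be orthonormal eigenvectors for the $n$ smallest eigenvalues of $a_T$. By \eqref{eq:beta} and the min-max principle, all other eigenvalues are at least $1/Q$.

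Choose a set $Z$ of $n$ rows that maximizes $|\det U_Z|$. By Cramer's rule, the entries of $UU_Z^{-1}$ have modulus at most $1$. So $\|U_Z^{-1}\|_2=\|UU_Z^{-1}\|_2\le n_h$. Let $z$ vanish on $Z$ and write $z=Uc+r$ with $U^Tr=0$. Then $c=-U_Z^{-1}r_Z$, and $\beta(z)\le(1+n_h^2)|r|^2\le2n_h^2Q\,a_T(z)$. By \eqref{eq:beta},
\begin{equation}\label{eq:pz}
p(z)\le3Q^2n_h^2\,a_T(z)\qquad\text{if }z|_Z=0 .
\end{equation}

Given $u$, let $w$ minimize $\bar a+T^{-1}\bar m$ among the functions in $X$ that agree with $u$ on $Z$. These minimizers form a space $W_1$ of dimension $n$. Minimality gives $a_T(w)\lesssim a_T(u)$. Clipping, as in Lemma~\ref{lem:init1}, gives $\|w\|_\infty\le\max_Z|u|$, and so $m(w)\lesssim n_hm(u)$. With \eqref{eq:pz} for $z=u-w$, we find
\[
e_\tau(w)+\tau p(u-w)\lesssim n_hm(u)+Q^2n_h^2\,\tau a_T(u)\lesssim Q^2n_h^2\,e_\tau(u),\qquad \tau\le T.\qedhere
\]
\end{proof}

\section{Time-step-uniform preconditioner}\label{sec:prec}
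We now turn the local estimates into condition number bounds.

\subsection{The condition number near a given time step}

\begin{lem}\label{lem:glue}
Let Assumptions~\ref{ass:dd} and~\ref{ass:aux} hold, and let $\tau\le T$ and $\Gamma\ge1$. Suppose that for every $u\in V_{h,0}$ there are $w_i\in X_i$ which satisfy \eqref{eq:adm} on $\omega_i^+$, and for which $\sum_iI_h(\chi_iw_i)\in V_0$. Then $\cond_\tau(V_0)\lesssim\Gamma$.
\end{lem}

\begin{proof}
Put $z_i=u-w_i$ on $\omega_i^+$. With all integrals over $\omega_i^+$, we have $e_\tau(z_i)\le4\Gamma e_\tau(u)$. Assumption~\ref{ass:aux} and \eqref{eq:aT} give
\[
\tau s(z_i)=\tau s(z_i-\pi z_i)+\tau p(z_i)\le C_\pi e_\tau(z_i)+\Gamma e_\tau(u)\lesssim\Gamma e_\tau(u).
\]
Let $u_i=I_h(\chi_iz_i)\in V_i$. By \eqref{eq:cutoff} and the coloring, $\sum_{i\ge1}e_\tau(u_i)\lesssim\Gamma e_\tau^\Omega(u)$. The function $u_0=u-\sum_{i\ge1}u_i=\sum_iI_h(\chi_iw_i)$ lies in $V_0$, and $e_\tau(u_0)\le2e_\tau(u)+2q\sum_{i\ge1}e_\tau(u_i)$. Now apply \eqref{eq:schwarz}.
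\end{proof}

\begin{thm}\label{thm:single}
Let Assumptions~\ref{ass:dd} and~\ref{ass:aux} hold and let $0<\sigma\le T$. The space \eqref{eq:Vsigma} satisfies $\dim V_0^\sigma\le N$ and
\[
\cond_\tau(V_0^\sigma)\lesssim\max\{\tau/\sigma,\ \sigma/\tau\}\qquad\text{for all }\tau>0 .
\]
\end{thm}

\begin{proof}
Take $w_i=G_{i,\sigma}\pi u$. Comparison with $v=u$ in \eqref{eq:G} gives \eqref{eq:adm} with $\tau=\sigma$ and $\Gamma=1$. Lemma~\ref{lem:glue} then gives the claim for $\tau=\sigma$. For other steps, use $\min\{1,\tau/\sigma\}e_\sigma\le e_\tau\le\max\{1,\tau/\sigma\}e_\sigma$ and \eqref{eq:schwarz}.
\end{proof}

\subsection{The condition number for all time steps}
We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:dd} and~\ref{ass:aux} hold and let $\Lambda\ge2$. There is a coarse space $V_0$, independent of $\tau$ and spanned by functions that are each supported in one subdomain, such that
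\begin{equation}\label{eq:main}
\sup_{0<\tau\le T}\cond_\tau(V_0)\lesssim\Lambda,\qquad
\dim V_0\lesssim N\Big(1+\frac{\log\rho}{\log\Lambda}\Big).
\end{equation}
Here $\rho=H/h$ in general, and $\rho=\min\{H/h,1/\theta\}$ in Cases 1 and 2. In Case 1 the range of steps is $(0,C_tH^2]$. In Cases 2 and 3 the space can be chosen so that the supremum may be taken over all $\tau>0$.
\end{thm}

\begin{proof}
Consider the patch setting. The form $\beta=\bar s$ is diagonal on $X_i$. If $p(u)=0$, then $\pi u=0$ and $\bar s(u)\lesssim a_T(u)$ by Assumption~\ref{ass:aux}. Also $p\le s\lesssim\bar s$. So Lemma~\ref{lem:init2} applies with $Q\lesssim1$ and $n_h\lesssim(H/h)^d$. In Cases 1 and 2 we may use Lemma~\ref{lem:init1} instead. This gives an initial space with $\log(4P)\lesssim1+\log\rho$.

Lemma~\ref{lem:sweep} yields a $20\Lambda$-admissible space $W^{(i)}\subset X_i$ with $\dim W^{(i)}\lesssim n_i(1+\log\rho/\log\Lambda)$. Put
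\[
V_0=\sum_i\{I_h(\chi_iw):\ w\in W^{(i)}\}.
\]
Each coarse element lies in at most $q$ patches, so $\sum_in_i\le qN$. This proves the dimension bound. Lemma~\ref{lem:glue} gives the condition number bound for every $\tau\le T$. In Cases 2 and 3, take $T=T_\Omega$ and use \eqref{eq:large}.
\end{proof}

The coarse matrix is $M_0+\tau A_0$, with $M_0$ and $A_0$ assembled once. The offline sweeps visit $O(\log(2+T\kappa_{\max}/H^2))$ steps. Thus the offline work, unlike the bounds \eqref{eq:main}, can grow logarithmically with the contrast.

\subsection{Comparison with an arbitrary coarse space}
The number $N$ can exceed the dimension that is really needed for the step $T$. We therefore compare with an arbitrary coarse space, for instance a smallest one. In this subsection Assumptions~\ref{ass:dd} and~\ref{ass:aux} are not used. We assume only that $V_{h,0}=\sum_{i\ge1}V_i$, and that the $\omega_i$ have $q$ colors with subdomains of one color disjoint. Then \eqref{eq:schwarz} still holds. Absolute values, maxima and minima of finite element functions are taken at the nodes.

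The following lemma combines the Riesz decomposition of vector lattices with the contraction property of $\bar a$.

\begin{lem}\label{lem:trunc}
Let $u\in V_{h,0}$ and $v_i\in V_i$, $i\ge1$, satisfy $|u|\le\sum_i|v_i|$ at all nodes. Then $u=\sum_{i\ge1}u_i$ with $u_i\in V_i$ and
\[
\sum_im(u_i)\lesssim m(u),\qquad\sum_ia(u_i)\lesssim a(u)+\sum_ia(v_i).
\]
\end{lem}

\begin{proof}
For $0\le l\le q$, let $g_l$ be the sum of the $|v_i|$ over the first $l$ colors, and put $z_l=\max\{-g_l,\min\{u,g_l\}\}$. Then $z_0=0$, $z_q=u$ and $|z_l|\le|u|$. For any two nodes,
\[
|z_l(x)-z_l(y)|\le|u(x)-u(y)|+|g_l(x)-g_l(y)|.
\]
Since $\bar a(|v_i|)\le\bar a(v_i)$, it follows that $\bar m(z_l)\le\bar m(u)$ and $\bar a(z_l)\le2\bar a(u)+2q\sum_i\bar a(v_i)$.

The difference $z_l-z_{l-1}$ vanishes at all nodes outside the subdomains of color $l$. So it is a sum of functions $u_i\in V_i$ of that color, which are mutually orthogonal for both $m$ and $a$. Summing over $l$ proves the lemma.
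\end{proof}

\begin{thm}\label{thm:any}
Let $\kappa$ be arbitrary, $T>0$, $\Lambda\ge2$ and $n_h=\dim V_{h,0}$. For every subspace $V_*\subset V_{h,0}$ there is a subspace $V_0\subset V_{h,0}$ with
\[
\sup_{0<\tau\le T}\cond_\tau(V_0)\lesssim\Lambda\cond_T(V_*),\qquad
\dim V_0\lesssim\Big(1+\frac{\log n_h}{\log\Lambda}\Big)\dim V_* .
\]
The constants depend only on $d$, $q$ and the regularity and quasi-uniformity of $\mathcal T^h$.
\end{thm}

\begin{proof}
Put $n=\dim V_*$ and $\Lambda_0=\cond_T(V_*)\ge1$. Define the positive definite quadratic form
\[
b(u)=\min\Big\{\sum_{i\ge1}a(v_i):\ u=\sum_{i\ge1}v_i,\ v_i\in V_i\Big\}.
\]
Let $\Pi$ be the sum of the $e_T$-orthogonal projections onto the $V_i$, $i\ge1$. On the $e_T$-orthogonal complement of $V_*$ we have $e_T(\Pi u,u)\ge e_T(u)/\Lambda_0$. So $\Pi$ has at most $n$ eigenvalues below $1/\Lambda_0$. On the span of the other eigenvectors, \eqref{eq:lions} gives $Tb(u)\le e_T(\Pi^{-1}u,u)\le\Lambda_0Ta_T(u)$.

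Hence $b/\Lambda_0$ has at most $n$ eigenvalues above $1$ relative to $a_T$. Let $p$ be the part of its spectral expansion that belongs to these eigenvalues. Then $p$ has rank at most $n$, and
\begin{equation}\label{eq:pb}
0\le p\le b/\Lambda_0\le a_T+p .
\end{equation}

We verify \eqref{eq:beta} on $X=V_{h,0}$ with $\beta_x=\Lambda_0^{-1}\min\{b(v):v(x)=1\}$. By definition $\beta\le n_hb/\Lambda_0$, so $\beta\le n_ha_T$ on $\ker p$. For each interior node $x$, choose $v_i^x\in V_i$ with $\sum_iv_i^x(x)=1$ and $\sum_ia(v_i^x)=\Lambda_0\beta_x$. Given $u$, put $v_i=\sum_x|u(x)|\,|v_i^x|\in V_i$. Then $|u|\le\sum_iv_i$ at all nodes, and by Cauchy--Schwarz
\[
\sum_i\bar a(v_i)\le n_h\sum_xu(x)^2\sum_i\bar a(v_i^x)\lesssim n_h\Lambda_0\beta(u).
\]
Lemma~\ref{lem:trunc} gives $b(u)\lesssim a(u)+n_h\Lambda_0\beta(u)$. With \eqref{eq:pb}, this proves \eqref{eq:beta} with $Q\lesssim n_h$.

Lemmas~\ref{lem:init2} and~\ref{lem:sweep}, with $P\lesssim n_h^4$, give a $20\Lambda$-admissible space $V_0$ of the stated dimension. For $\tau\le T$ and $u\in V_{h,0}$, let $u_0\in V_0$ satisfy \eqref{eq:adm}, and put $z=u-u_0$. Then $e_\tau(u_0)+e_\tau(z)\lesssim\Lambda e_\tau(u)$. By \eqref{eq:pb} and \eqref{eq:aT}, $\tau b(z)\lesssim\Lambda_0\Lambda e_\tau(u)$. Apply Lemma~\ref{lem:trunc} to $z$ and the decomposition that attains $b(z)$. We obtain $z=\sum_{i\ge1}u_i$ with
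\[
\sum_{i\ge1}e_\tau(u_i)\lesssim e_\tau(z)+\tau b(z)\lesssim\Lambda_0\Lambda\,e_\tau(u).
\]
The claim follows from \eqref{eq:schwarz}.
\end{proof}

By \eqref{eq:large}, the choice $T=T_\Omega$ covers all $\tau>0$.

\section{A channelized permeability field}\label{sec:example}
In this section we show that the logarithms above are necessary. Let $\Omega=(0,1)^d$, let the coarse elements be cubes of side $H$, and let $\mathcal T^h$ triangulate a uniform refinement of spacing $h$. Suppose that Assumption~\ref{ass:dd} holds, and that $\omega_i$ lies in the cube of side $3H$ concentric with $K_i$.

Let $1/(6H)$ be an integer, and divide $\Omega$ into $J=(6H)^{-d}$ blocks, which are translates of $(0,6H)^d$. The $j$th block contains the channel $D_j$, the corresponding translate of
\[
(H,5H)^{d-1}\times(2H,2H+\epsilon).
\]
Here $\epsilon\le H/2$ is a positive multiple of $h$. Let $\kappa=\eta\ge(H/\epsilon)^3$ on the channels and $\kappa=1$ elsewhere.

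The components $K\cap D_j$ and the sets $K_l$ are boxes on which $\kappa$ is constant. So the hypotheses of Cases 1 and 2 hold with absolute constants. In Case 1 we have $N=4^{d-1}J$ and $\theta=\epsilon/H$. We take $T=H^2$, so that $a_T=a+H^{-2}m$.

Let $\ell v\in\R^J$ be the vector of the means of $v$ over the channels. For $\epsilon\le r\le H$ put
\[
\varphi_{j,r}=I_h\max\{0,\ 1-r^{-1}\operatorname{dist}_\infty(\cdot,D_j)\}\in V_{h,0}.
\]
This function equals $1$ on $D_j$ and is supported in the $j$th block.

\begin{lem}\label{lem:trace}
For $\xi\in\R^J$, $v\in V_{h,0}$ and $\tau>0$,
\begin{align}
e_\tau\Big(\sum_j\xi_j\varphi_{j,r}\Big)&\lesssim H^{d-1}(r+\tau/r)\,|\xi|^2&&(\epsilon\le r\le H),\label{eq:test}\\
H^{d-1}\epsilon\,|\ell v|^2&\le\sum_jm^{D_j}(v),\label{eq:mean}\\
H^{d-1}|\ell v|^2&\le2r^{-1}m(v)+2r\,a_T(v)&&(r>0).\label{eq:trace}
\end{align}
\end{lem}

\begin{proof}
The support of $\varphi_{j,r}$ has measure $\lesssim H^{d-1}r$. Its gradient vanishes on $D_j$ and is $\lesssim1/r$ elsewhere. This gives \eqref{eq:test}, and \eqref{eq:mean} is the Cauchy--Schwarz inequality.

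For $r\le H$, apply $g(y)^2\le2r^{-1}\int_y^{y+r}g^2+2r\int_y^{y+r}|g'|^2$ in the direction $x_d$, starting at each point of $D_j$. These segments stay in the block. Integrating over $D_j$ and using \eqref{eq:mean} gives $H^{d-1}|\ell v|^2\le2r^{-1}m(v)+2ra(v)$. For $r=H$ the right side equals $2Ha_T(v)$, which proves \eqref{eq:trace} for $r>H$ as well.
\end{proof}

\begin{thm}\label{thm:lower}
For the medium above and an integer $k\ge1$, put $\Gamma=(H/\epsilon)^{1/(2k)}$. There are constants $c_0\in(0,1]$ and $C_0$, independent of $k$, $h$, $H$, $\epsilon$ and $\eta$, with the following properties.
\begin{itemize}
\item[(a)] Every $V_0\subset V_{h,0}$ with $\dim V_0<(k+1)J$ has $\sup_{\epsilon^2\le\tau\le H^2}\cond_\tau(V_0)\ge c_0\Gamma$.
\item[(b)] Some $V_0$ with $\dim V_0\le kJ$ has $\sup_{0<\tau\le H^2}\cond_\tau(V_0)\le C_0\Gamma$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $\Lambda$ be the supremum and suppose that $\Lambda<c_0\Gamma$, with $c_0$ small. We show that $\dim V_0\ge(k+1)J$. Fix $r\in[\epsilon,H]$ and put $\tau=r^2$.

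For $\xi\in\R^J$ let $u=\sum_j\xi_j\varphi_{j,r}$. Let $u=\sum_{i\ge0}u_i$ be the decomposition that minimizes $\sum_ie_\tau(u_i)$. It depends linearly on $\xi$. By \eqref{eq:schwarz} and \eqref{eq:test},
\begin{equation}\label{eq:dec}
\sum_{i\ge0}e_\tau(u_i)\lesssim\Lambda H^{d-1}r\,|\xi|^2 .
\end{equation}
The channel $D_j$ is a union of segments of length $4H$ parallel to the $x_1$-axis. For $i\ge1$, the function $u_i$ vanishes somewhere on each of them. Hence $m^{D_j}(u_i)\le16H^2\eta^{-1}a^{D_j}(u_i)$. Since $\ell u=\xi$, we get from \eqref{eq:mean}, the coloring and \eqref{eq:dec} that
\[
|\xi-\ell u_0|^2\le\frac{16qH^2}{H^{d-1}\epsilon\,\eta}\sum_{i\ge1}a(u_i)
\lesssim\frac{\Lambda H^2}{\eta\,\epsilon r}|\xi|^2\le\frac{\Lambda\epsilon}{H}|\xi|^2\le c_0|\xi|^2 .
\]
For small $c_0$ this gives $|\ell u_0|\ge|\xi|/2$. The functions $u_0$ therefore form a $J$-dimensional subspace $U_r\subset V_0$, and
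\begin{equation}\label{eq:Ur}
e_\tau(v)\lesssim\Lambda H^{d-1}r\,|\ell v|^2,\qquad v\in U_r .
\end{equation}

Consider the eigenvalues $\lambda>0$ of $a_T$ relative to $m$ on $V_0$, counted with multiplicity. We claim that at least $J$ of them satisfy
\begin{equation}\label{eq:win}
r/\Gamma<\lambda^{-1/2}<\Gamma r .
\end{equation}
Otherwise $U_r$ contains some $v\ne0$ with no component along the corresponding eigenvectors. Then $v=v_-+v_+$, where $v_\pm$ are orthogonal for both $m$ and $a_T$, and
\[
a_T(v_-)\le(\Gamma r)^{-2}m(v_-),\qquad m(v_+)\le(r/\Gamma)^2a_T(v_+).
\]
Apply \eqref{eq:trace} to $v_-$ with $\Gamma r$ in place of $r$, and to $v_+$ with $r/\Gamma$ in place of $r$. This gives
\[
H^{d-1}r\,|\ell v_-|^2\le4\Gamma^{-1}m(v_-),\qquad H^{d-1}r\,|\ell v_+|^2\le4\Gamma^{-1}r^2a_T(v_+).
\]
Consequently $H^{d-1}r|\ell v|^2\le8\Gamma^{-1}(m(v)+\tau a_T(v))\le16\Gamma^{-1}e_\tau(v)$. With \eqref{eq:Ur} we obtain $e_\tau(v)\lesssim c_0e_\tau(v)$, which is false for small $c_0$. This proves the claim.

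For $r=\epsilon\Gamma^{2l}$, $l=0,\dots,k$, the intervals in \eqref{eq:win} are disjoint. So $\dim V_0\ge(k+1)J$.

(b) Let $V_0$ be spanned by the $\varphi_{j,r_l}$ with $r_l=\epsilon\Gamma^{2l-1}$, $1\le l\le k$. Given $\tau\le H^2$, put $r=\max\{\epsilon,\sqrt\tau\}$ and choose $l$ with $r/\Gamma\le r_l\le\Gamma r$. For $u\in V_{h,0}$ put $u_0=\sum_j(\ell u)_j\varphi_{j,r_l}$. By \eqref{eq:test},
\[
e_\tau(u_0)\lesssim\Gamma H^{d-1}r\,|\ell u|^2\lesssim\Gamma e_\tau(u),
\]
where the last step uses \eqref{eq:mean} if $r=\epsilon$ and \eqref{eq:trace} if $r=\sqrt\tau$. The function $z=u-u_0$ has mean zero on each box $D_j$. Poincar\'e's inequality gives $\tau s(z)\lesssim\tau a_T(z)\le e_\tau(z)$. By \eqref{eq:cutoff}, the functions $u_i=I_h(\chi_iz)$ satisfy $\sum_{i\ge1}e_\tau(u_i)\lesssim e_\tau(z)\lesssim\Gamma e_\tau(u)$. Now apply \eqref{eq:schwarz}.
\end{proof}

\begin{cor}\label{cor:lower}
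For this medium, let $2\le\Lambda<c_0\theta^{-1/2}$. Every coarse space with $\cond_\tau(V_0)\le\Lambda$ for all $0<\tau\le H^2$ satisfies
\[
\dim V_0\gtrsim N\Big(1+\frac{\log(1/\theta)}{\log\Lambda}\Big).
\]
\end{cor}

\begin{proof}
Theorem~\ref{thm:lower}(a) with $k=1$ gives $\dim V_0\ge2J$. With $k=\lfloor\dim V_0/J\rfloor$ it gives $\Lambda\ge c_0\theta^{-1/(2k)}$, that is, $k\ge\log(1/\theta)/(2\log(\Lambda/c_0))$. Finally, $N=4^{d-1}J$ and $\log(\Lambda/c_0)\lesssim\log\Lambda$.
\end{proof}

This matches \eqref{eq:main} with $\rho=1/\theta$, and for $\epsilon=h$ it matches \eqref{eq:main} with $\rho=H/h$. For $\epsilon=h\le H^2$ and $V_*=V_0^T$, it shows that the factor $\log n_h$ in Theorem~\ref{thm:any} is also needed in the worst case.

On this medium, the spaces $V_{H,1}$ and $V_{H,1}+W_H$ of \cite{WLL} have dimension $O(J)$, where $W_H$ is the background NLMC space or a standard or multiscale finite element space. By Theorem~\ref{thm:lower}(a), their largest condition number over $\tau\le H^2$ grows at least like a fixed power of $H/\epsilon$. Hence the hypotheses of \cite{WLL} on the coefficient do not imply a bound for these spaces that is uniform in the time step.

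\section{Conclusion}
For scalar diffusion with linear elements on quasi-uniform meshes and overlap of order $H$, one coarse space with local basis functions serves all time steps up to a prescribed maximum. If the auxiliary space also controls the background, it serves all time steps. Neither the condition number bound nor the number of functions per auxiliary function depends on the contrast. Uniformity in the step costs a factor that is logarithmic in the inverse volume fraction of the components, and at most logarithmic in $H/h$. Thin channels show that this factor cannot be avoided in general, although particular media may need less. The results are theoretical, and we have not tested the size of the constants numerically.

\end{document}
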